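\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[body={15cm,23cm},top=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\T}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\mathrm{rank}}

\begin{document}
\title{Deleting a zero slice can raise the orthogonal rank\\ of a tensor without bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\emph{\textbf{Abstract\ } Zeng showed that passing to a subtensor can increase orthogonal rank. We prove that this can happen when only one slice of zeros is deleted, and that the increase is unbounded. For tensors of order $N$, the orthogonal rank can rise from at most $8$ to at least $N-8$. For large third-order tensors, it can rise by a factor of $3/2-o(1)$. Deleting zero slices has no effect when the orthogonal rank is at most $4$, and this threshold is sharp. Thus orthogonal rank depends on the ambient space and is not preserved by compression to the Tucker core. For arbitrary subtensors, we give an upper bound on the increase that is exact in the format $2\times\cdots\times2$.}

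\vspace{0.4cm}
\noindent\textbf{Keywords\ } orthogonal rank, subtensor, zero slice, Tucker compression, uncompletable product basis

\vspace{0.4cm}
\noindent\textbf{Mathematics Subject Classifications\ } 15A69, 15A03

\section{Introduction}

An orthogonal decomposition of a tensor $\T A\in\R^{I_1\times\cdots\times I_N}$ is an expression
\begin{equation}\label{od}
\T A=\sum_{r=1}^R\T T_r,\qquad \rank(\T T_r)=1,\qquad \ip{\T T_s}{\T T_t}=0\quad(s\ne t).
\end{equation}
The least possible $R$ is the orthogonal rank $\rank_\bot(\T A)$ \cite{kolda}. Approximation by tensors of low rank can be ill-posed \cite{dsl}, whereas approximation by tensors of low orthogonal rank always has a solution \cite{usch,zeng}. It is therefore useful to know which properties of rank carry over to orthogonal rank. Its largest value in a given format is studied in \cite{aku,lnsu}, and decompositions with stronger orthogonality conditions are studied in \cite{ribot,rhst}.

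Zeng \cite[Proposition 3.3]{zeng} found that monotonicity does not carry over: a subtensor $\T A$ of $\T B$ can satisfy $\rank_\bot(\T A)\ge\rank_\bot(\T B)+1$. The construction appends rows to a factor matrix of $\T A$ so that its columns become orthogonal. It turns any gap between rank and orthogonal rank into a gap between a tensor and a subtensor. For example, the $m\times m$ matrix multiplication tensor has rank $O(m^{2.81})$, while its orthogonal rank is $m^3$ by the nuclear norm computation in \cite{derksen}.

In these examples the deleted slices carry data. If they are zero, then $\T A$ and $\T B$ are the same tensor placed in two different spaces. They have the same rank, spectral norm and nuclear norm, so the usual lower bounds on orthogonal rank cannot separate them. Neither can the uniqueness argument of \cite{zeng}, which holds in every ambient space. We know of no earlier example in which their orthogonal ranks differ.

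In this paper, we strengthen Zeng's result by showing that one zero slice suffices. Its deletion can raise the orthogonal rank of an order-$N$ tensor from at most $8$ to at least $N-8$ (Theorem \ref{main}). It can also raise the orthogonal rank of a third-order tensor from $2p$ to more than $3p-3\sqrt p-1$ (Theorem \ref{third}). The smallest orthogonal rank that can be affected is $5$ (Proposition \ref{five}). If arbitrary slices may be deleted from a tensor of orthogonal rank at most $R$, then the largest orthogonal rank of a $2\times\cdots\times2$ subtensor is exactly $\sum_{d<R}\binom{N-1}{d}$ (Proposition \ref{exact}).

Two ingredients come from earlier work. The first is the splitting theorem of Lovitz and Petrov \cite{lp}. The second is an example of Bennett et al.\ \cite{bennett,dmsst}: five orthogonal rank-one $3\times4$ matrices that extend to an orthogonal rank-one basis in the format $3\times5$, but not in the format $3\times4$. That example concerns a prescribed list. To obtain a statement about orthogonal rank, we build one tensor whose short decompositions all meet a similar obstruction. The third-order construction is of a different kind.

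Section \ref{pre} collects the tools. Section \ref{zero} treats zero slices, Section \ref{general} treats arbitrary subtensors, and Section \ref{concl} concludes.

\subsection*{Notation}

Vectors, matrices and tensors are written $\m a$, $\m A$ and $\T A$, and all are real. We identify $\m a\otimes\m b$ with $\m a\m b^T$. Standard basis vectors are written $\m e_i$, and $\m 1$ is the all-ones vector. For an index set $F$, the space of vectors supported in $F$ is $\R^F$. Rank-one tensors are nonzero, and $N\ge3$ unless stated otherwise.

\section{Preliminaries}\label{pre}

\subsection{Orthogonal rank and zero slices}

We use three facts from \cite[Lemma 3.4, Propositions 3.5 and 3.6]{zeng}. Orthogonal rank is invariant under an orthogonal change of basis in any mode. For each $m$, it is at most $\prod_{n\ne m}\rank_n(\T A)$, where $\rank_n(\T A)$ is the dimension spanned by the mode-$n$ fibers. Finally, the set $\{\T A:\rank_\bot(\T A)\le R\}$ is closed.

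Suppose that the mode-$n$ fibers of $\T B$ lie in a hyperplane $H\subset\R^{I_n}$. Let $\rank_\bot^H(\T B)$ be the least number of terms in an orthogonal decomposition of $\T B$ whose $n$th factors all lie in $H$. An orthogonal change of basis taking $H$ to $\R^{I_n-1}\times\{0\}$ gives the following lemma.

\begin{lemma}\label{slice}
After an orthogonal change of basis in mode $n$, the last mode-$n$ slice of $\T B$ is zero. Deleting this slice leaves a tensor of orthogonal rank $\rank_\bot^H(\T B)$.
\end{lemma}

\subsection{Minimal zero sums}

A nonempty list of rank-one tensors is a \emph{minimal zero sum} if it sums to zero and no nonempty proper sublist does. Every list of rank-one tensors that sums to zero can be partitioned into minimal zero sums.

Let $E$ be a list of at least two rank-one tensors of order at least two, and let $d_n$ be the dimension spanned by their $n$th factors. The splitting theorem \cite[Theorem 4]{lp} states that if $\dim\mathrm{span}(E)\le\sum_n(d_n-1)$, then $E$ can be partitioned into two nonempty sublists whose spans intersect only in zero.

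\begin{lemma}[\cite{lp}]\label{split}
A minimal zero sum has at least $2+\sum_n(d_n-1)$ members.
\end{lemma}
\begin{proof}
In a partition of the above kind, both sublists would sum to zero. So no such partition exists, and $|E|-1\ge\dim\mathrm{span}(E)\ge1+\sum_n(d_n-1)$.
\end{proof}

For $t\in\R$, put $\T C(t)=\otimes_{n=3}^N(1,t)^T$. The next lemma says that a short decomposition cannot mix different values of $t$.

\begin{lemma}\label{separate}
Let $\T B=\sum_i\m X_i\otimes\T C(t_i)$, where the $t_i$ are distinct and the matrices $\m X_i$ satisfy $\sum_i\rank(\m X_i)\le m$. If an orthogonal decomposition of $\T B$ has at most $N-m-1$ terms, then its terms can be partitioned into groups with sums $\m X_i\otimes\T C(t_i)$.
\end{lemma}
\begin{proof}
Expanding the $\m X_i$ writes $\T B$ as a sum of at most $m$ rank-one tensors, which we call the old terms. Together with the negatives of the orthogonal terms, they form a list of length at most $N-1$ with sum zero. Partition it into minimal zero sums. Each part contains an old term, because the orthogonal terms are linearly independent. A part containing old terms with different $t_i$ would have $d_n=2$ for all $n\ge3$, and hence at least $N$ members by Lemma \ref{split}. So each part belongs to a single $t_i$. Collect the parts belonging to each $t_i$.
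\end{proof}

\section{Orthogonal rank after deleting a zero slice}\label{zero}

\subsection{An unbounded increase}

We begin with an integer version of the configuration in \cite{bennett,dmsst}. Index the coordinates of $\R^5$ by $i\in\{0,\ldots,4\}$, with arithmetic modulo $5$, and put
$$
\m v_0=(0,0,1)^T,\ \ \m v_1=(1,0,0)^T,\ \ \m v_2=(0,1,1)^T,\ \ \m v_3=(1,1,-1)^T,\ \ \m v_4=(1,-1,0)^T.
$$
Then $\m v_i\perp\m v_{i+1}$, and any three of these vectors are linearly independent. Define
$$
\m X_i=\m v_i\otimes(\m e_i-\m e_{i+1}),\qquad
\m Y_i=\m v_i\otimes(\m e_i+\m e_{i+1}),\qquad
\m W_i=(\m v_{i-1}\times\m v_i)\otimes\m e_i,
$$
where $\times$ is the cross product. These fifteen matrices are pairwise orthogonal. Indeed, $\m X_i\perp\m Y_i$ through the second factor. In every other pair, either the first factors are orthogonal or the second factors have disjoint supports.

Let $H=\m 1^\perp\subset\R^5$, and let a bar denote orthogonal projection onto $\R^3\otimes H$. Each $\m X_i$ lies in $\R^3\otimes H$. So does
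$$
\m M=\m Y_1+2\m W_0+2\m W_1,
$$
since $\m M\m 1=2(1,0,0)^T+2(-1,-1,0)^T+2(0,1,0)^T=\m 0$. The following obstruction holds for any number of terms and any number of additional modes.

\begin{lemma}\label{obstruct}
The tensor $\m M\otimes\T C(0)$ has no orthogonal decomposition in which every term has its second factor in $H$ and is orthogonal to all five tensors $\m X_i\otimes\T C(0)$.
\end{lemma}
\begin{proof}
We first determine the rank-one matrices $\m a\otimes\m b$ with $\m b\in H$ that are orthogonal to every $\m X_i$. Let $J=\{i:b_i\ne b_{i+1}\}$. Since $\m b$ is not constant, $|J|\ge2$. Since $\m a\perp\m v_i$ for $i\in J$, we also have $|J|\le2$. Thus $J=\{i-1,i\}$ or $J=\{i-1,i+1\}$ for some $i$. In the first case $\m a\otimes\m b$ is a multiple of $\bar{\m W}_i$, and in the second it is a multiple of $\bar{\m Y}_i$.

Suppose that a decomposition as in the statement exists, and let $\T T=\m a\otimes\m b\otimes\T G$ be one of its terms. Orthogonality of the terms gives
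$$
0<\|\T T\|^2=\ip{\m M}{\m a\otimes\m b}\,\ip{\T C(0)}{\T G}.
$$
As $\ip{\T C(0)}{\T G}\ne0$, the matrix $\m a\otimes\m b$ is orthogonal to every $\m X_i$. So it is a multiple of some $\bar{\m Y}_i$ or $\bar{\m W}_i$. Moreover, $\ip{\m M}{\m a\otimes\m b}\ne0$, and the projection does not change inner products with $\m M$. Only $\bar{\m Y}_1$, $\bar{\m W}_0$ and $\bar{\m W}_1$ are therefore possible. Collecting the terms of each kind, we obtain
$$
(\bar{\m Y}_1+2\bar{\m W}_0+2\bar{\m W}_1)\otimes\T C(0)
=\bar{\m Y}_1\otimes\T S+\bar{\m W}_0\otimes\T S_0+\bar{\m W}_1\otimes\T S_1,
$$
where the three summands on the right are pairwise orthogonal.

The three barred matrices are linearly independent, because $\m e_1+\m e_2,\m e_0,\m e_1,\m 1$ are. Hence $\T S_0=\T S_1=2\T C(0)$, which forces $\bar{\m W}_0\perp\bar{\m W}_1$. But $\ip{\bar{\m W}_0}{\bar{\m W}_1}=(-1)(-1/5)\ne0$.
\end{proof}

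\begin{theorem}\label{main}
For every $N\ge10$ there is an order-$N$ tensor $\T B\in\R^{3\times5\times2\times\cdots\times2}$ with a zero mode-$2$ slice such that the subtensor $\T A$ obtained by deleting this slice satisfies
$$
\rank_\bot(\T B)\le8,\qquad \rank_\bot(\T A)\ge N-8.
$$
\end{theorem}
\begin{proof}
For $\epsilon>0$, let
$$
\T B_\epsilon=\m M\otimes\T C(0)+\sum_{i=0}^4\m X_i\otimes\T C(t_i),
\qquad (t_0,\ldots,t_4)=(\epsilon,2\epsilon,\ldots,5\epsilon).
$$
Expanding $\m M$ gives an orthogonal decomposition with eight terms. The mode-$2$ fibers of $\T B_\epsilon$ lie in $H$. By Lemma \ref{slice}, it suffices to show that $\rank_\bot^H(\T B_\epsilon)\ge N-8$ for all small $\epsilon$.

Otherwise $\rank_\bot^H(\T B_\epsilon)\le N-9$ along a sequence $\epsilon\to0$. For each such $\epsilon$, Lemma \ref{separate} with $m=8$ yields
$$
\m M\otimes\T C(0)=\sum_{s=1}^{k}\sigma_s\T U_s,\qquad k\le N-9.
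$$
Here the $\T U_s$ are orthonormal rank-one tensors with second factors in $H$. Each of them is orthogonal to every $\m X_i\otimes\T C(t_i)$, since these tensors are the sums of the other groups.

We have $\sum_s\sigma_s^2=\|\m M\|^2$. Passing to a subsequence, we may assume that $k$ is constant and that the $\sigma_s$ and the unit factors of the $\T U_s$ converge. The limits of the $\T U_s$ are orthonormal, have second factors in $H$, and are orthogonal to every $\m X_i\otimes\T C(0)$. Discarding the terms whose limiting coefficient is zero, we contradict Lemma \ref{obstruct}.
\end{proof}

It is common to compress a tensor to its Tucker core before decomposing it. The core is the coefficient array with respect to orthonormal bases of the spaces spanned by the fibers. This compression preserves rank, but it can destroy an exact orthogonal fit.

\begin{corollary}
For every $R\ge8$ there is a tensor of orthogonal rank at most $8$ whose Tucker core has a positive best orthogonal rank-$R$ approximation error.
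\end{corollary}
\begin{proof}
Take $N=R+9$ in Theorem \ref{main}. An orthogonal decomposition of the core of $\T B$ gives one of $\T A$ with the same number of terms. So the core lies outside the closed set of tensors of orthogonal rank at most $R$.
\end{proof}

\subsection{Third-order tensors}

The preceding construction needs many modes. For three modes we use one long linear relation among rank-one matrices instead. Let $K=2p$. Given $\m B,\m C\in\R^{p\times K}$ with columns $\m b_t,\m c_t$, write
$$
\m Z(\m z)=\sum_{t=1}^Kz_t\,\m b_t\otimes\m c_t,\qquad
\Gamma_{st}=\ip{\m b_s}{\m b_t}\ip{\m c_s}{\m c_t}.
$$

\begin{lemma}\label{generic}
There are $\m B,\m C\in\R^{p\times K}$ with $\m Z(\m 1)=\m 0$ and the following properties.
\begin{enumerate}
\item[(i)] Any $p$ columns of $\m B$ are linearly independent, and the same holds for $\m C$.
\item[(ii)] If $X\subseteq\R^K$ is spanned by vectors with at most two nonzero entries, then
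$$(p-\dim\m BX)\,\dim(X\cap\ker\m B)\le K,$$
and the same holds for $\m C$.
\item[(iii)] If $\rank\,\m Z(\m z)<p-\sqrt{2p}$, then $\m z-\lambda\m 1$ has at most $p$ nonzero entries for some $\lambda$.
\item[(iv)] The matrix $(\Gamma_{st})_{s\in S,t\in T}$ is invertible whenever $S$ and $T$ are disjoint and $|S|=|T|\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\m B=\m P[\m I\ \ \m G]$ and $\m C=\m Q[\m G^T\ \ {-\m I}]$, where $\m P,\m Q,\m G\in\R^{p\times p}$ and $\m P,\m Q$ are invertible. Then $\m Z(\m 1)=\m B\m C^T=\m 0$. We show that each property holds for almost all $(\m P,\m Q,\m G)$. All sets in the dimension counts below are semialgebraic.

The map $(\m P,\m G)\mapsto\m B$ is a diffeomorphism onto an open set, and so is $(\m Q,\m G)\mapsto\m C$. For (i) and (ii) it is thus enough to consider almost all $p\times K$ matrices. Property (i) is then clear. A space $X$ as in (ii) has a basis of at most $K$ vectors of the form $\m e_i+\tau\m e_j$. These spaces therefore form finitely many families, each with at most $K$ parameters. For a fixed $X$ of dimension $r+\kappa$, the condition $\dim\m BX=r$ has codimension $(p-r)\kappa$. If this exceeds $K$, almost no $\m B$ satisfies the condition for any $X$ in the family. This proves (ii).

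For (iii), assume (i). Suppose that $\m Z(\m z)$ has rank $\rho<p-\sqrt{2p}$ and that every $\m z-\lambda\m 1$ has more than $p$ nonzero entries. Write $\m z=(\m x,\m y)$ with $\m x,\m y\in\R^p$, and put $I_\lambda=\{i:x_i=\lambda\}$ and $J_\lambda=\{j:y_j=\lambda\}$. Sylvester's rank inequality, applied to the $K-|I_\lambda|-|J_\lambda|$ nonzero terms of $\m Z(\m z-\lambda\m 1)=\m Z(\m z)$, gives
\begin{equation}\label{sylv}
\rho\ge|I_\lambda|+|J_\lambda|.
\end{equation}
We have $\m Z(\m z)=\m P\m D\m Q^T$, where $D_{ij}=(x_i-y_j)G_{ij}$. So $\m D$ has rank $\rho$ and vanishes on the blocks $I_\lambda\times J_\lambda$. There are finitely many choices for $\rho$ and these blocks. Fix one, and let $\nu$ be the total number of entries in the blocks.

Write $\m D=\m L\m R$ with $\m L\in\R^{p\times\rho}$ and $\m R\in\R^{\rho\times p}$. A zero block of size $i\times j$ requires $\m L'\m R'=\m 0$, where $\m L'$ consists of $i$ rows of $\m L$ and $\m R'$ of $j$ columns of $\m R$. The solutions with $\rank\,\m R'=r$ have codimension
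$$(j-r)(\rho-r)+ir\ge ij,$$
because $\rho-r\ge\rho-j\ge i$ by (\ref{sylv}). Different blocks involve disjoint variables. Hence the admissible pairs $(\m L,\m R)$ form a set of dimension at most $2p\rho-\nu$. Each $\m D$ has a $\rho^2$-dimensional set of factorizations, so the admissible $\m D$ form a set of dimension at most $2p\rho-\rho^2-\nu$. Now $\m G$ is a rational function of $\m D$, of $\m z$, and of its own $\nu$ entries in the blocks. It therefore lies in a set of dimension at most
$$2p\rho-\rho^2+2p=p^2-(p-\rho)^2+2p<p^2.$$
This proves (iii).

For (iv), fix $\m G$ satisfying (i). The determinant in question is a polynomial in $\m P,\m Q$, so it suffices to find one pair, possibly singular, at which it is nonzero. Note that $|S|\le p$. Let $\m Q$ have one generic row, let $\m P$ have $|S|$ generic rows forming a matrix $\m P'$, and set all other rows to zero. Up to nonzero row and column scalings, the matrix in (iv) becomes $(\m P'\m B^0_S)^T(\m P'\m B^0_T)$, where $\m B^0_S,\m B^0_T$ are the corresponding column submatrices of $[\m I\ \ \m G]$. Both factors are invertible by (i).
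\end{proof}

Lemma \ref{split} is too weak to apply directly, because the $\m b_t$ and the $\m c_t$ span only $K/2$ dimensions each. We will lift a short decomposition to spaces in which they span almost $K$ dimensions.

\begin{theorem}\label{third}
For every $p\ge11$ there is a tensor $\T B\in\R^{2p\times p\times p}$ with a zero mode-$1$ slice such that the subtensor $\T A$ obtained by deleting this slice satisfies
$$
\rank_\bot(\T B)=2p,\qquad \rank_\bot(\T A)>3p-3\sqrt p-1.
$$
\end{theorem}
\begin{proof}
With the matrices of Lemma \ref{generic}, let $\T B=\sum_{t=1}^K\m e_t\otimes\m b_t\otimes\m c_t$. This is an orthogonal decomposition. By (i) and (iii), $\ker\m Z=\R\m 1$, so the mode-$1$ fibers of $\T B$ span $H=\m 1^\perp\subset\R^K$. We will show that there is no orthogonal decomposition
\begin{equation}\label{short}
\T B=\sum_{r=1}^k\m a_r\otimes\m b'_r\otimes\m c'_r,\qquad \m a_r\in H,\qquad k\le3p-3\sqrt p-1.
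\end{equation}
By Lemma \ref{slice}, this gives the bound for $\T A$. It also gives $\rank_\bot(\T B)=K$: in a decomposition with fewer than $K$ terms the first factors must be a basis of $H$, and $K\le3p-3\sqrt p-1$. So assume that (\ref{short}) holds.

\emph{Step 1: sparse slices.} The $\m a_r$ span $H$, and we may assume that $\m a_1,\ldots,\m a_{K-1}$ are a basis. The number of remaining terms is $\ell=k-K+1\le p-3\sqrt p$. For $s<K$, choose $\m z^{(s)}$ such that $\ip{\m a_r}{\m z^{(s)}}=\delta_{rs}$ for all $r<K$. Contracting (\ref{short}) with $\m z^{(s)}$ gives
\begin{equation}\label{contract}
\m Z(\m z^{(s)})=\m b'_s\otimes\m c'_s+\sum_{r\ge K}\ip{\m a_r}{\m z^{(s)}}\,\m b'_r\otimes\m c'_r.
\end{equation}
This matrix has rank at most $\ell+1<p-\sqrt{2p}$. By (iii), after subtracting a multiple of $\m 1$ we may assume that the support $F_s$ of $\m z^{(s)}$ has at most $p$ elements. The vectors $\m z^{(1)},\ldots,\m z^{(K-1)},\m 1$ are a basis of $\R^K$. Define $\m w$ by
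$$
\ip{\m w}{\m z^{(s)}}=0\quad(s<K),\qquad \ip{\m w}{\m 1}=1.
$$

\emph{Step 2: lifting.} Let $U=\mathrm{span}\{\m b'_r:r\ge K\}$ and $U_s=U+\R\m b'_s$. By (i), the column space of $\m Z(\m z^{(s)})$ is $\m B\R^{F_s}$. By (\ref{contract}), it is contained in $U_s$. Hence
$$X_s=\{\m x\in\R^{F_s}:\m B\m x\in U\}$$
has codimension at most one in $\R^{F_s}$, and so is spanned by vectors with at most two nonzero entries. Put $X=\sum_sX_s$. Since $\dim\m BX\le\ell$, property (ii) gives $\dim(X\cap\ker\m B)\le\frac23\sqrt p$. Thus
$$
\tilde V=\R^K/(X\cap\ker\m B)\quad\text{satisfies}\quad\dim\tilde V\ge K-\tfrac23\sqrt p.
$$
Write $\tilde{\m x}$ for the class of $\m x$, and let $\beta:\tilde V\to\R^p$ be the surjection induced by $\m B$.

The rule $\m B\m x\mapsto\tilde{\m x}$, for $\m x\in X$, is well defined on $\m BX$. Extend it to a linear map $\phi:U\to\tilde V$ with $\beta\phi=\mathrm{id}$. By (i), the rule $\m b_t\mapsto\tilde{\m e}_t$, for $t\in F_s$, defines a linear map on $\m B\R^{F_s}$. It agrees with $\phi$ on $U\cap\m B\R^{F_s}=\m BX_s$. So these two maps have a common extension $\phi_s:U_s\to\tilde V$ with $\beta\phi_s=\mathrm{id}$. Set $\tilde{\m b}_s=\phi_s(\m b'_s)$ for $s<K$ and $\tilde{\m b}_r=\phi(\m b'_r)$ for $r\ge K$.

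The same construction in the third mode gives a space $\hat V$, a surjection $\beta':\hat V\to\R^p$, maps $\psi_s$, and vectors $\hat{\m e}_t,\hat{\m c}_r$. We then have
\begin{equation}\label{lift}
\sum_{t=1}^K(\m e_t-\m w)\otimes\tilde{\m e}_t\otimes\hat{\m e}_t
=\sum_{r=1}^k\m a_r\otimes\tilde{\m b}_r\otimes\hat{\m c}_r.
\end{equation}
Indeed, both sides vanish when contracted with $\m 1$. Their contractions with $\m z^{(s)}$ are equal, as we see by applying $\phi_s\otimes\psi_s$ to (\ref{contract}).

\emph{Step 3: splitting.} Move all terms of (\ref{lift}) to the left and partition the nonzero ones into minimal zero sums. If $\m w=\m e_t$ for some $t$, let that zero term form a part by itself. The map $\mathrm{id}\otimes\beta\otimes\beta'$ sends the terms on the right of (\ref{lift}) to the orthogonal terms of (\ref{short}). So they are linearly independent, and every part contains a term from the left of (\ref{lift}). We obtain a partition $T_1,\ldots,T_c$ of $\{1,\ldots,K\}$ for which the tensors
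$$
\T S_j=\sum_{t\in T_j}(\m e_t-\m w)\otimes\m b_t\otimes\m c_t
$$
are sums of disjoint sets of terms of (\ref{short}). In particular, the $\T S_j$ are pairwise orthogonal.

Let $d_{1j},d_{2j},d_{3j}$ be the dimensions spanned by the $\m e_t-\m w$, the $\tilde{\m e}_t$ and the $\hat{\m e}_t$, respectively, for $t\in T_j$. By Lemma \ref{split}, part $j$ has at least $d_{1j}+d_{2j}+d_{3j}-1$ members. This also holds for a part consisting of the zero term. The $\m e_t-\m w$ span $H$, so summing over $j$ gives
$$
K+k\ge(K-1)+2\left(K-\tfrac23\sqrt p\right)-c.
$$
Hence $c\ge p+\frac53\sqrt p\ge p+2$.

\emph{Step 4: orthogonality.} Call an index \emph{single} if it forms a set of the partition by itself. For each $j$, the number of single indices outside $T_j$ is at least
$$2(c-1)-(K-|T_j|)\ge|T_j|+2.$$
For $s\ne t$ we have $\ip{\m e_s-\m w}{\m e_t-\m w}=\|\m w\|^2-w_s-w_t$, and $\Gamma_{st}\ne0$ by (iv). Hence $w_s+w_t=\|\m w\|^2$ for any two single indices. There are at least three of them, so $w_s=\gamma:=\|\m w\|^2/2$ for every single $s$.

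For a single $s\notin T_j$, orthogonality to $\T S_j$ now reads
$$\sum_{t\in T_j}\Gamma_{st}(\gamma-w_t)=0.$$
Using $|T_j|$ such indices and (iv), we get $w_t=\gamma$ for all $t\in T_j$. Thus $\m w=\gamma\m 1$, and $\ip{\m w}{\m 1}=1$ gives $\gamma=1/K$. But then $\gamma=\|\m w\|^2/2=1/(2K)$, a contradiction.
\end{proof}

\subsection{The smallest orthogonal rank that can change}

\begin{proposition}\label{five}
If $\rank_\bot(\T B)\le4$, then deleting zero slices of $\T B$ does not change its orthogonal rank. This fails for some $\T B$ with $\rank_\bot(\T B)=5$.
\end{proposition}
\begin{proof}
Deleting zero slices cannot lower the orthogonal rank. Take an orthogonal decomposition of $\T B$ with $R=\rank_\bot(\T B)\le4$ terms. Suppose first that, for every $n$, the terms remain linearly independent when their $n$th factors are omitted. Then every term vanishes on every zero slice, and we are done.

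Otherwise we may assume that independence fails for $n=1$. Choose a minimal dependent sublist, of size $m$. After scaling it is a minimal zero sum, so $\sum_{n\ge2}(d_n-1)\le m-2$ by Lemma \ref{split}. If two of these $d_n$ exceed one, then $m=R=4$ and $\prod_{n\ge2}\rank_n(\T B)\le4$. The subtensor has the same $n$-ranks, so its orthogonal rank is at most $4$.

In the remaining case, after reordering the modes, the $m$ chosen terms sum to $\m M\otimes\T C$, where $\T C$ has rank one and the matrix $\m M$ has rank at most $m-1$. We show that this contradicts the minimality of $R$. If $m=2$, merge the two terms. If $m\ge3$, there is at most one other term. Choose an orthonormal basis $\m q_1,\m q_2,\ldots$ of the column space of $\m M$ in which all vectors but $\m q_1$ are orthogonal to the first factor of that term. The tensors $\m q_i\otimes\m M^T\m q_i\otimes\T C$ are pairwise orthogonal and sum to $\m M\otimes\T C$. Those with $i>1$ are orthogonal to the other term. Since the sum is orthogonal to it, so is the one with $i=1$. This gives a shorter orthogonal decomposition.

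For the second assertion, let $N=11$. Put $\m b_1=(1,0)^T$, $\m b_2=(-1,1)^T$ and $\m b_3=-\m b_1-\m b_2$, and define the $4\times2$ matrices
$$
\m M=\sum_{t=1}^3\m e_t\otimes\m b_t,\qquad
\m X_1=(\m e_1+\m e_4)\otimes(0,1)^T,\qquad
\m X_2=(\m e_2+\m e_4)\otimes(1,1)^T.
$$
The tensor $\T B=\m M\otimes\T C(0)+\m X_1\otimes\T C(1)+\m X_2\otimes\T C(-1)$ is a sum of five orthogonal rank-one terms. Its mode-$1$ fibers lie in the hyperplane $H$ with normal $(1,1,1,-1)^T$. We claim that $\rank_\bot^H(\T B)>5$. Together with Lemma \ref{slice} and the first assertion, this also gives $\rank_\bot(\T B)=5$.

If the claim fails, Lemma \ref{separate} writes $\m M\otimes\T C(0)$ as a sum of at most three orthogonal terms $\m Y_s\otimes\T G_s$, with $\m Y_s\in H\otimes\R^2$ of rank one. Each term is orthogonal to $\m X_1\otimes\T C(1)$ and $\m X_2\otimes\T C(-1)$. Merge terms with proportional $\m Y_s$. The remaining $\m Y_s$ are linearly independent. Otherwise there would be three of them sharing a factor, by Lemma \ref{split}, whereas $\m M$ has rank two. So every $\T G_s$ is a nonzero multiple of $\T C(0)$.

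It follows that $\m M$ is a sum of pairwise orthogonal rank-one matrices in $H\otimes\R^2$, each orthogonal to $\m X_1$ and $\m X_2$. Each such matrix has its second factor parallel to $\m b_1$ or $\m b_2$, or its first factor parallel to $\m h=(1,1,-3,-1)^T$. Collecting them accordingly gives three pairwise orthogonal summands
$$
\m M=\m a_1\otimes\m b_1+\m a_2\otimes\m b_2-\m h\otimes(\lambda_1\m b_1+\lambda_2\m b_2),
\qquad \m a_i=\m e_i-\m e_3+\lambda_i\m h.
$$
As $\ip{\m b_1}{\m b_2}\ne0$, we need $\m a_1\perp\m a_2$, which says $(1+3\lambda_1)(1+3\lambda_2)=1/4$. Hence $\ip{\m a_i}{\m h}=4(1+3\lambda_i)\ne0$, so $\lambda_1\m b_1+\lambda_2\m b_2$ is orthogonal to both $\m b_1$ and $\m b_2$. Then $\lambda_1=\lambda_2=0$, a contradiction.
\end{proof}

\section{Orthogonal rank of arbitrary subtensors}\label{general}

We now allow the deleted slices to be nonzero. A tensor is a subtensor of a tensor of orthogonal rank at most $R$ if and only if its rank is at most $R$. One direction is the monotonicity of rank. The other is Zeng's construction: below the first factor matrix $\m V$, append a matrix $\m W$ with $\m W^T\m W=t\m I-\m V^T\m V$ for a large $t$. So it remains to bound orthogonal rank in terms of rank.

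\begin{lemma}\label{upper}
Let $N\ge1$. If $\T A\in\R^{I_1\times\cdots\times I_N}$ has rank at most $R$, then
$$
\rank_\bot(\T A)\le\#\Big\{(i_1,\ldots,i_{N-1})\in\mathbb Z^{N-1}:0\le i_n<I_n,\ \sum_ni_n<R\Big\}.
$$
\end{lemma}
\begin{proof}
The case $N=1$ is clear. For $N>1$, write $\T A=\sum_{r=1}^R\m v_r\otimes\T T_r$ with $\rank(\T T_r)\le1$. The QR factorization of $[\m v_1\ \cdots\ \m v_R]$ gives an orthonormal basis $\m q_0,\ldots,\m q_{I_1-1}$ with $\m q_i\perp\m v_r$ for $r\le i$. Hence
$$
\T A=\sum_{i<\min(I_1,R)}\m q_i\otimes\T A_i,\qquad \T A_i=\sum_{r>i}\ip{\m q_i}{\m v_r}\T T_r.
$$
Since $\rank(\T A_i)\le R-i$, we can decompose each $\T A_i$ by induction. Terms from different $i$ are orthogonal through their first factors, and the counts add up to the stated bound.
\end{proof}

For the lower bound we truncate the tensor of complex multiplication. The untruncated tensor is an orthogonal tensor in the sense of \cite{lnsu}, and the Cauchy--Schwarz step below is the nuclear norm bound \cite[(1.8)]{lnsu}.

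\begin{proposition}\label{exact}
Let $R\ge1$ and $I_1,\ldots,I_N\ge2$. Let $g$ be the largest orthogonal rank of an $I_1\times\cdots\times I_N$ subtensor of a tensor of orthogonal rank at most $R$. Then
$$
L:=\sum_{d=0}^{R-1}\binom{N-1}{d}\le g\le\binom{N+R-2}{R-1},
$$
and $g=L$ if $I_1=\cdots=I_{N-1}=2$. For fixed $R$ and $N\to\infty$, both bounds are $(1+o(1))N^{R-1}/(R-1)!$.
\end{proposition}
\begin{proof}
The upper bounds follow from Lemma \ref{upper}. For the lower bound, number the coordinates in each mode from $0$ and put $\m y_d=\cos(d\pi/2)\m e_0+\sin(d\pi/2)\m e_1$. For $x\in\{0,1\}^{N-1}$ with $|x|$ ones, let
$$
\T E_x=\m e_{x_1}\otimes\cdots\otimes\m e_{x_{N-1}}\otimes\m y_{|x|}.
$$
These tensors are orthonormal. Set $\T Z=\sum_x\T E_x$ and $\T H=\sum_{|x|<R}\T E_x$, so that $\ip{\T H}{\T Z}=\|\T H\|^2=L$. For $\T U=\otimes_n\m u^{(n)}$ we have
$$
\ip{\T Z}{\T U}=\mathrm{Re}\Big[\big(u_0^{(N)}-\mathrm{i}u_1^{(N)}\big)\prod_{n<N}\big(u_0^{(n)}+\mathrm{i}u_1^{(n)}\big)\Big]\le\|\T U\|.
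$$
If $\T H=\sum_{s=1}^k\T U_s$ is an orthogonal decomposition, then $L\le\sum_s\|\T U_s\|\le\sqrt{kL}$. Thus $\rank_\bot(\T H)\ge L$.

For $\epsilon>0$, solve the Vandermonde system $\sum_{r=1}^R(r\epsilon)^d\m g_r=\m y_d$, $0\le d<R$. Then $\m g_r=O(\epsilon^{1-R})$ as $\epsilon\to0$, and therefore
$$
\sum_{r=1}^R(\m e_0+r\epsilon\,\m e_1)^{\otimes(N-1)}\otimes\m g_r=\T H+O(\epsilon).
$$
These tensors have rank at most $R$. By lower semicontinuity, their orthogonal rank is at least $L$ for small $\epsilon$.
\end{proof}

\section{Conclusion}\label{concl}

Orthogonal rank depends on the space in which a tensor is placed. The dependence begins at orthogonal rank $5$, is unbounded among tensors of orthogonal rank at most $8$, and reaches a factor of $3/2-o(1)$ for third-order tensors. Consequently, an algorithm that keeps its factors inside the spaces spanned by the fibers can miss every shortest orthogonal decomposition.

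Two questions remain open. We do not know whether deleting zero slices can increase orthogonal rank by an unbounded factor when the order is fixed. We also do not know the exact value of $g$ in general formats, or its order of growth in $R$ when $N$ is fixed.

\begin{thebibliography}{99}
\small
\bibitem{aku} A. Agrachev, K. Kozhasov, and A. Uschmajew. Chebyshev polynomials and best rank-one approximation ratio. \emph{SIAM J. Matrix Anal. Appl.}, 41:308--331, 2020.
\bibitem{bennett} C. H. Bennett, D. P. DiVincenzo, T. Mor, P. W. Shor, J. A. Smolin, and B. M. Terhal. Unextendible product bases and bound entanglement. \emph{Phys. Rev. Lett.}, 82:5385--5388, 1999.
\bibitem{dsl} V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. \emph{SIAM J. Matrix Anal. Appl.}, 30:1084--1127, 2008.
\bibitem{derksen} H. Derksen. On the nuclear norm and the singular value decomposition of tensors. \emph{Found. Comput. Math.}, 16:779--811, 2016.
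\bibitem{dmsst} D. P. DiVincenzo, T. Mor, P. W. Shor, J. A. Smolin, and B. M. Terhal. Unextendible product bases, uncompletable product bases and bound entanglement. \emph{Comm. Math. Phys.}, 238:379--410, 2003.
\bibitem{kolda} T. G. Kolda. Orthogonal tensor decompositions. \emph{SIAM J. Matrix Anal. Appl.}, 23:243--255, 2001.
\bibitem{lnsu} Z. Li, Y. Nakatsukasa, T. Soma, and A. Uschmajew. On orthogonal tensors and best rank-one approximation ratio. \emph{SIAM J. Matrix Anal. Appl.}, 39:400--425, 2018.
\bibitem{lp} B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. \emph{Forum Math. Sigma}, 11:e27, 2023. Numbering as in arXiv:2103.15633.
\bibitem{ribot} \'A. Ribot. Unifying singular value decompositions of tensors via aligned orthogonality. arXiv:2608.03202, 2026.
\bibitem{rhst} \'A. Ribot, E. Horobet, A. Seigal, and E. Teixeira Turatti. Decomposing tensors via rank-one approximations. arXiv:2411.15935, 2024.
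\bibitem{usch} A. Uschmajew. Well-posedness of convex maximization problems on Stiefel manifolds and orthogonal tensor product approximations. \emph{Numer. Math.}, 115:309--331, 2010.
\bibitem{zeng} C. Zeng. Rank properties and computational methods for orthogonal tensor decompositions. arXiv:2103.07053, 2021.
\end{thebibliography}
\end{document}
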